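# A three-halves law for mixture proportion estimation with random projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reeve and Kabán showed that a mixture proportion can be estimated from randomly projected data when one component has an anchor ball with margin $\lambda$. Their guarantee needs at least order $(W/\lambda)^2$ projections, where $W$ is a Gaussian width. We determine what is possible with fewer. With $k\le c(W/\lambda)^2$ projections and unlimited data, the minimax error over all random linear maps and all estimators is $\exp(-\Theta(\lambda k^{3/2}/W))$, up to factors of $k$ and of the anchor mass. Thus the order $(W/\lambda)^2$ is optimal for consistency. Its cube root suffices, up to a logarithm, for polynomially small error, using a sample exponential in $k$. For estimators that are upper confidence bounds, which include the generalised Blanchard-Lee-Scott estimators, we also find the order of the optimal exponent at every sample size above a polynomial in $W/\lambda$.

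**Keywords:** Mixture proportion estimation, random projections, Gaussian width, minimax lower bounds.

## 1. Introduction and background

In mixture proportion estimation (MPE) we observe $n$ independent points from a distribution $H$ and $n$ from
$$F=(1-\kappa)\cdot G+\kappa\cdot H,$$
and we wish to recover $\kappa\in[0,1]$. The distribution $G$ is not observed, so some assumption is required. Blanchard et al. (2010) gave a consistent estimator under an irreducibility condition, and Scott (2015) obtained a rate when some ball has positive $H$-mass and no $G$-mass.

Reeve and Kabán (2019) introduced the compressive version of the problem. The distributions live on $\mathbb R^d$, and each sample point $X$ is seen only as $MX$, for a single random $k\times d$ matrix $M$. Write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the open ball and $\mathfrak P_{x,r}$ for the nearest-point map onto its closure. The Gaussian width of $T$ is $w(T)\doteq\mathbb E\sup_{x\in T}\langle a,x\rangle$, where $a\sim N(0,I_d)$. We use their margin condition in its exact form ($\mu=0$ in their notation).

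**Irreducibility condition 1** *Let $W\ge\lambda>0$ and $\nu\in(0,1]$. We write $(G,H)\in\mathcal P(W,\lambda,\nu)$ if there are $x_0\in\mathbb R^d$ and $r_0>0$ with*
$$H(B(x_0,r_0))\ge\nu,\qquad G(B(x_0,r_0+\lambda))=0,\qquad w(T)\le W,$$
*where $T\doteq\mathfrak P_{x_0,r_0+\lambda}(\operatorname{supp}G\cup\operatorname{supp}H)$.*

Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line.

**Theorem 1 (Reeve and Kabán, 2019, Corollary 10, Gaussian case)** *Suppose that condition 1 holds, $M$ has independent standard Gaussian entries, and $k\ge C((W+r_0)/\lambda)^2$. Then for $n>k$, Scott's estimator applied to the projected data has error at most $C\nu^{-1}\sqrt{k\log n/n}$ with probability at least $3/4$.*

The proof shows that the anchor ball remains separated from $G$ after projection. For convex sets, the threshold for this kind of separation is known to be a squared Gaussian width (Gordon, 1988; Bandeira et al., 2014). Approximate separation can be obtained from Johnson-Lindenstrauss arguments (Arriaga and Vempala, 2006). These need $k$ of order $(\text{radius}/\text{margin})^2$, which may again be as large as $(W/\lambda)^2$. Reeve and Kabán (2021) prove near-minimax rates for compressive classification and regression. Other work on MPE, such as Ramaswamy et al. (2016), Garg et al. (2021) and Zhu et al. (2023), concerns uncompressed data. We know of no earlier bounds for compressive MPE below the threshold of Theorem 1.

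Loss of separation does not by itself prevent estimation. The distributions are fixed before $M$ is drawn, and two distinct compactly supported distributions almost surely remain distinct after even one Gaussian projection (Cuesta-Albertos et al., 2007). So no pair of such instances can force an error that persists as $n\to\infty$. Our main lower bound instead hides $\kappa$ inside a Gaussian random field.

Section 2 states the results. Sections 3 and 4 construct the hard examples, and Section 5 gives the estimator. We use the inequalities of Dudley, Sudakov and Sudakov-Fernique in their standard forms (Vershynin, 2018, Chapters 7 and 8).

## 2. The minimax error of compressive MPE

**Definition 1 (Minimax error)** *A scheme specifies, for each $d$, the law of a random $k\times d$ matrix $M$, drawn independently of the data, and an estimator $\hat\kappa$ computed from $M$ and the $2n$ projected points. It may depend on $n,k,W,\lambda,\nu$. Let $\mathcal E(n,k)$ be the infimum of those $\varepsilon$ for which some scheme satisfies*
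$$\mathbb P[|\hat\kappa-\kappa|>\varepsilon]\le1/4$$
*for all $d$, all $(G,H)\in\mathcal P(W,\lambda,\nu)$ and all $\kappa\in[0,1]$.*

*A scheme is conservative if $\mathbb P[\hat\kappa\ge\kappa\mid M]\ge3/4$ for every $M$ and all $G,H,\kappa$, whether or not condition 1 holds. Let $\mathcal E^+(n,k)\ge\mathcal E(n,k)$ be the corresponding infimum over conservative schemes.*

A generalised Blanchard-Lee-Scott (BLS) estimator (Reeve and Kabán, 2019, Theorem 2) is conservative whenever its deviation bounds are distribution-free and fail with total probability at most $1/4$. Hence a lower bound on $\mathcal E^+$ limits that whole framework.

**Theorem 2** *Let $\theta\doteq\lambda\sqrt k/W$.*

*(i) If $\theta\le c$, then for all $n\ge2$,*
$$\mathcal E(n,k)\ge c\cdot\max\Big\{\frac{e^{-C\theta k}}k,\ n^{-C\sqrt\theta}\Big\},\qquad \mathcal E^+(n,k)\ge c\cdot e^{-C\theta\min\{k,\log n\}}.$$

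*(ii) If $\theta\le1$ and $n\ge(2W/\lambda)^C$, then*
$$\mathcal E^+(n,k)\le\frac C\nu\cdot e^{-c\theta\min\{k,\log n\}}.$$

*(iii) If $\theta\ge C$, then $\mathcal E^+(n,k)\to0$ as $n\to\infty$.*

*Parts (ii) and (iii) are attained by a Gaussian matrix and one generalised BLS estimator, which needs no knowledge of $W$, $\lambda$, $\nu$ or $r_0$.*

Since $\theta k=\lambda k^{3/2}/W$, this is the law of the title. Before turning to the proof, we read off the number of projections needed for a given accuracy.

**Corollary 3** *Let $0\le\varepsilon\le\min\{\nu,\lambda/W,1/2\}$. Up to absolute constant factors, the least $k$ with $\inf_n\mathcal E(n,k)\le\varepsilon$ is*
$$k_*\doteq\min\Big\{\Big(\frac W\lambda\Big)^2,\ \Big(\frac W\lambda\log\frac1\varepsilon\Big)^{2/3}\Big\}.$$

**Proof** The case $\varepsilon=0$ follows from (i) and (iii), so let $\varepsilon>0$. Suppose $k\le c'k_*$ for a small constant $c'$. Then $\theta\le\sqrt{c'}$, $\theta k\le c'\log(1/\varepsilon)$, and $k\le Cc'\varepsilon^{-3/4}$ because $W/\lambda\le1/\varepsilon$. For $c'$ small enough, the first bound in (i) therefore exceeds $\varepsilon$.

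Conversely, take $k=\lceil C'((W/\lambda)\log(1/\varepsilon))^{2/3}\rceil$ with $C'$ large. If $k\le(W/\lambda)^2$, then (ii) gives error at most $\varepsilon$ for large $n$. Otherwise $k_*$ is of order $(W/\lambda)^2$, and (iii) applies with that order of projections. ∎

The saving in projections has to be paid for in data. Fix $a\in(0,1/2]$. By the bound $cn^{-C\sqrt\theta}$, once $n^a\ge C$, any scheme with error at most $n^{-a}$ needs $k\ge ca^4(W/\lambda)^2$.

### 2.1. Parallel layers

Both examples live in $\mathbb R^d=\mathbb R^m\times\mathbb R$, and we call the last coordinate the height. Suppose $H$ is supported at height $0$ within distance $\varrho$ of the origin, and $G$ is supported at heights at least $2\lambda$. Then the two mass requirements of condition 1 hold with $\nu=1$, for
$$x_0=(0,-\varrho^2/(2\lambda)),\qquad r_0=\varrho^2/(2\lambda)+\lambda.\tag{1}$$
The map $\mathfrak P_{x_0,r_0+\lambda}$ is a contraction. By the Sudakov-Fernique inequality, it therefore suffices to bound the width of $\operatorname{supp}G\cup\operatorname{supp}H$. The errors $\mathcal E$ and $\mathcal E^+$ depend on $W$ and $\lambda$ only through their ratio, so we may choose the scale.

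We always rotate the instance by a Haar-distributed orthogonal matrix $U$, independent of everything else. The next lemma shows that a change of height then looks like a horizontal translation.

**Lemma 4** *Let $m\ge200k$, and let $M$ have any law. With probability at least $0.99$ there is $v=v(M,U)\in\mathbb R^m$ with $|v|^2\le200k/m$ such that $MU(x,t)=MU(x+tv,0)$ for all $(x,t)$.*

**Proof** Let $e=(0,1)$, and let $p$ be the squared length of its projection onto the row space of $MU$. Then $\mathbb Ep\le k/d$, so $p\le100k/m\le1/2$ with probability at least $0.99$. The projection $z$ of $e$ onto $\ker MU$ satisfies $\langle z,e\rangle=|z|^2=1-p$. Hence the kernel contains $z/(1-p)=(-v,1)$, where $|v|^2=p/(1-p)\le2p$. ∎

## 3. Example: an error floor for every estimator

The translation $v$ depends on $M$, so the instance cannot be tailored to it. We need one random density that conceals a small multiple of *any* short translate of $H$. The following lemma supplies its covariance structure.

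Fix a smooth function $\varphi$ supported in $[-1,1]$ with $\int\varphi^2=1$, and let $h(x)\doteq\prod_{i\le m}\varphi(x_i)^2$. Let $\mathbb B\subset\mathbb R^m$ be the closed ball of radius $2\sqrt m$ about the origin.

**Lemma 5** *For each $\gamma\in[1/m,1]$ there are a separable Hilbert space $\mathcal H$, a continuous map $\Phi:\mathbb R^m\to\mathcal H\setminus\{0\}$ and a continuous map $\zeta:\mathbb R^m\to\mathcal H$ such that:*

*(a) $h(x+u)=\langle\zeta(u),\Phi(x)\rangle$ and $\|\zeta(u)\|\le\exp(C|u|^2/\gamma)$ for all $x,u$;*

*(b) $\int\|\Phi(x)\|\,dx\le e^{C\gamma m}$;*

*(c) $\bar\Phi\doteq\Phi/\|\Phi\|$ satisfies $\|\bar\Phi(x)-\bar\Phi(x')\|\le Cm^2|x-x'|^{1/2}$.*

The proof is in Appendix A.

**Theorem 6** *If $\theta\le c$, then for every $n$ we have $\mathcal E(n,k)\ge ck^{-1}e^{-C\theta k}$ and $\mathcal E^+(n,k)\ge ce^{-C\theta k}$.*

**Proof** Take $m=200k$, scale so that $W=3m$, and put $\gamma=\max\{2\lambda/\sqrt m,1/m\}$. Then $\gamma\le1$ when $c$ is small, and $\gamma m\le C\theta k+1$.

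Let $H$ have density $h$ at height $0$. The distribution $G$ will be supported on $\mathbb B$ at height $\gamma\sqrt m\ge2\lambda$. The two supports together have width at most $2m+\sqrt m\le W$, so condition 1 holds.

On the event of Lemma 4, put $u=\gamma\sqrt m\,v$, so that $|u|\le\gamma\sqrt m$. Off that event, put $u=0$. The density $h_u\doteq h(\cdot+u)$ is supported in $\mathbb B$, and $\|\zeta(u)\|\le e^{C\gamma m}$. On the event,
$$H\text{ has the same image under }MU\text{ as the density }h_u\text{ placed at height }\gamma\sqrt m.\tag{2}$$

*Conservative schemes.* Take $\kappa=0$, and let $G$ have density $g$ proportional to $\|\Phi\|$ on $\mathbb B$. By Lemma 5(a,b) and the Cauchy-Schwarz inequality, $g\ge e^{-C\gamma m}h_u$. By (2), the projected data are also those of a mixture containing a proportion $e^{-C\gamma m}$ of $H$. Hence $\hat\kappa\ge e^{-C\gamma m}$ with probability at least $0.99\cdot3/4$, which proves the second bound.

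*Arbitrary schemes.* Let $Z$ be an isonormal Gaussian process on $\mathcal H$, independent of $(M,U)$, and put $\xi(x)=Z(\Phi(x))$ for $x\in\mathbb B$. By Lemma 5(c), for $s\le2$ the set $\bar\Phi(\mathbb B)$ is covered by $(Cm/s)^{Cm}$ balls of radius $s$. Dudley's theorem gives a continuous version of $\xi$ with
$$\mathbb E\sup_{\mathbb B}\frac{|\xi|}{\|\Phi\|}\le C\sqrt{m\log m}.$$
Thus, for some $L\le Cm$, with probability at least $0.99$,
$$|\xi|\le L\|\Phi\|\quad\text{on }\mathbb B.\tag{3}$$

For $f\in C(\mathbb B)$, let $\mathcal G(f)$ be the distribution at height $\gamma\sqrt m$ with density proportional to $(2L\|\Phi\|+f)_+$ on $\mathbb B$. If that function vanishes identically, use the uniform density. Put $I=\int_{\mathbb B}(2L\|\Phi\|+\xi)_+$. Choose a deterministic $\eta=e^{-C\gamma m}/10$ so that $\|\eta\zeta(u)\|\le1/10$ always holds. Consider the two random instances
$$\text{(0)}\quad G=\mathcal G(\xi),\ \ \kappa=0;\qquad\qquad\text{(1)}\quad G=\mathcal G(\xi),\ \ \kappa=\frac\eta{I+\eta}.$$
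Neither depends on $M$. On the event (3), the proportion in instance (1) is at least
$$\kappa_1\doteq\frac{\eta}{3Le^{C\gamma m}+1}\ge\frac{c\,e^{-C\theta k}}k.$$

In instance (0) we have $F=\mathcal G(\xi)$. In instance (1), when (2) and (3) hold, $F$ has the same image under $MU$ as $\mathcal G(\xi+\eta h_u)$.

Now condition on $(M,U)$. By Lemma 5(a),
$$(\xi+\eta h_u)(x)=Z(\Phi(x))+\langle\eta\zeta(u),\Phi(x)\rangle .$$
By the Cameron-Martin theorem (Bogachev, 1998, Section 2.4), shifting an isonormal process by $z\in\mathcal H$ changes its law by $\|z\|^2/2$ in Kullback-Leibler divergence. By Pinsker's inequality, the laws of $\xi$ and $\xi+\eta h_u$ are therefore within $0.05$ in total variation. Allowing for the failure of (2) or (3), the laws of the learner's observations in the two instances are within $0.07$, whatever the value of $n$.

Suppose a scheme achieves accuracy $\varepsilon<\kappa_1/2$. Then $\{\hat\kappa\le\varepsilon\}$ has probability at least $0.75$ in instance (0) and at most $0.26$ in instance (1). This is a contradiction. ∎

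In this example $\varrho=\sqrt m$ and $\lambda=600\,\theta\sqrt k$, so (1) gives $r_0\le W$ whenever $\theta^2k\ge1$. For large $W/\lambda$ this includes the largest $k$ allowed by Theorem 6, and fewer projections cannot do better. Hence order $(W/\lambda)^2$ is necessary for consistency even among instances with $r_0\le W$, where it is exactly the order required by Theorem 1.

## 4. Example: MPE on a finite cloud of points

A cloud of order $n^2$ Gaussian points has small width, yet $n$ draws from it look like draws from a Gaussian distribution. This reduces the problem to Gaussian location mixtures. For those we use the moment matching method of Lepski et al. (1999), with Chebyshev polynomials as in the one-sided contamination model of Carpentier et al. (2021).

**Theorem 7** *If $\theta\le c$ and $n\ge2$, then $\mathcal E(n,k)\ge\frac12n^{-C\sqrt\theta}$ and $\mathcal E^+(n,k)\ge\frac12n^{-C\theta}$.*

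**Proof** Put $J=\lceil\log_2(100n)\rceil$, $m=200kJ$ and $N=200n^2$. Let $\sigma$ be uniform on $N$ independent $N(0,I_m)$ points $z_i$. We take $H=\sigma\otimes\delta_0$ and $G=\sigma\otimes\pi$, with $\pi$ supported on $[2\lambda,J/4]$.

The supports have width at most $\sqrt{2\log N}\max_i|z_i|+J/4$. Since $\mathbb E\max_i|z_i|\le\sqrt m+\sqrt{2\log N}$, this is at most $C_0J\sqrt k$ with probability at least $0.99$. Scale so that $W=C_0J\sqrt k$. Then $2\lambda=\tau J/4$, where $\tau\doteq8C_0\theta\le1/4$. A scheme with accuracy $\varepsilon$ must succeed with probability at least $0.74$ on these random instances.

The $2n$ draws use distinct points $z_i$ with probability at least $0.99$. So we may replace $\sigma$ by $N(0,I_m)$ at a cost of $0.01$ in total variation. On the event of Lemma 4 we have $|v|\le J^{-1/2}$, and the Gaussian layer at height $t$ has the same image as $N(tv,I_m)$ at height $0$. These distributions differ only along $v$, where their means $t|v|$ lie in $[0,\sqrt J/4]$.

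*Arbitrary schemes.* Let $t_0,\dots,t_J$ be the extremal points of the Chebyshev polynomial $T_J$ rescaled to $[\tau J/4,J/4]$. Lagrange interpolation gives weights $c_i$ with $p(0)=\sum_ic_ip(t_i)$ for all polynomials $p$ of degree at most $J$. The weights sum to one and alternate in sign, so
$$\sum_i|c_i|=T_J\Big(\frac{1+\tau}{1-\tau}\Big)\le\Big(\frac{1+\sqrt\tau}{1-\sqrt\tau}\Big)^J\le e^{4J\sqrt\tau}.$$
Let $\pi_0$ and $\pi_1$ be the normalised positive and negative parts of $\sum_ic_i\delta_{t_i}$. Put $\kappa_1=1/\sum_i(c_i)_+\ge e^{-4J\sqrt\tau}$. Then $\pi_0$ and $(1-\kappa_1)\pi_1+\kappa_1\delta_0$ share their first $J$ moments.

We use the Hermite expansion $e^{sy-s^2/2}=\sum_js^j\mathrm{He}_j(y)/j!$, where $\mathbb E|\mathrm{He}_j(Y)|\le\sqrt{j!}$ for standard normal $Y$. It bounds the total variation distance between the two Gaussian mixtures by
$$\sum_{j>J}\frac{(\sqrt J/4)^j}{\sqrt{j!}}\le\sum_{j>J}2^{-j}\le\frac1{100n}.$$
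The observations under $(\pi,\kappa)=(\pi_0,0)$ and $(\pi_1,\kappa_1)$ are therefore within $0.04$ in total variation. No scheme can have accuracy below $\kappa_1/2$, and $J\le C\log n$ gives the first bound.

*Conservative schemes.* Take $\pi=\delta_{2\lambda}$ and $\kappa=0$. Let $f_1$ and $f_0$ be the densities of $N(2\lambda v,I_m)$ and $N(0,I_m)$. Put $s=2\lambda|v|\le\tau\sqrt J/4$, and let $y$ be the coordinate along $v$. Then $f_1/f_0=e^{sy-s^2/2}\ge e^{-\tau J}$ unless $y<-\sqrt{2J}$, and that set has $f_0$-mass at most $e^{-J}$.

The density proportional to $\max\{f_1,e^{-\tau J}f_0\}$ is thus within $e^{-J}\le1/(100n)$ of $f_1$ in total variation. It dominates $\frac12e^{-\tau J}f_0$. A conservative scheme therefore returns $\hat\kappa\ge\frac12e^{-\tau J}$ with probability at least $0.72$, although $\kappa=0$. ∎

Theorems 6 and 7 together prove Theorem 2(i).

## 5. BLS estimators below the Gaussian width threshold

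A *vote* in $\mathbb R^k$ is a set $\{y:\#\{j:y_j\in I_j\}\ge t\}$, where the $I_j$ are intervals, possibly empty or unbounded, and $t\in\{0,\dots,k\}$. Let $\mathcal A_k$ consist of the intersections of a vote with a product of intervals. Writing $\hat F$ and $\hat H$ for the empirical measures of the projected samples, define
$$\hat\kappa_{\mathrm V}\doteq\min\Big\{\inf_{A\in\mathcal A_k}\frac{\hat F(A)+\epsilon_n}{(\hat H(A)-\epsilon_n)_+},\,1\Big\},\qquad\epsilon_n\doteq\sqrt{\frac8n\log\frac{16(k+1)(2n+1)^{4k}}\delta}.$$

The growth function of $\mathcal A_k$ satisfies $\Pi(n)\le(k+1)(n+1)^{4k}$. A uniform deviation exceeding $\epsilon$ has probability at most $4\Pi(2n)e^{-n\epsilon^2/8}$ (Vapnik and Chervonenkis, 1971). So, given $M$, both empirical measures are uniformly $\epsilon_n$-accurate with probability at least $1-\delta/2$. On that event, Lemma 4 of Reeve and Kabán (2019) gives, for any $G$ and $H$,
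$$\kappa\le\hat\kappa_{\mathrm V}\le\kappa+\inf_{A\in\mathcal A_k}\frac{G(M^{-1}A)+8\epsilon_n}{H(M^{-1}A)}.\tag{4}$$
(Sets with $G(M^{-1}A)>H(M^{-1}A)$ contribute a trivial bound.) In particular, $\hat\kappa_{\mathrm V}$ is conservative when $\delta=1/4$.

**Theorem 8** *Suppose that condition 1 holds, $M$ has independent standard Gaussian entries, $\theta\le1$, $n\ge(2W/\lambda)^C$ and $\delta\in(0,1)$. Then, with probability at least $1-\delta$,*
$$\kappa\le\hat\kappa_{\mathrm V}\le\kappa+\frac C{\nu\delta}\cdot e^{-c\theta\min\{k,\log n\}}.$$

This gives Theorem 2(ii). Part (iii) only requires removing $r_0$ from the threshold in Theorem 1, and is proved in Appendix C.

### 5.1. Proof of Theorem 8

The first $\ell$ rows of $M$ confine part of the anchor mass to a set of diameter about $W/\sqrt\ell$. This is the low $M^*$ phenomenon (Pajor and Tomczak-Jaegermann, 1986). Each remaining row then provides a weak test, and we combine these tests in a vote.

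The use of random hyperplanes as weak learners under a margin appears in Blum (2006). Combining weak tests while keeping the weights spread out is the idea of smooth boosting (Servedio, 2003). Here we need an advantage that scales with the local diameter rather than with $r_0$, and a potential that controls a ratio of masses.

**Lemma 9** *There is $C_1\ge2$ with the following property. Let $K\ni0$ be convex, and let $\rho>0$ satisfy $w(K\cap\overline{B(0,\rho)})\le\rho\sqrt\ell/C_1$. With probability at least $1-e^{-c\ell}$, a standard Gaussian $\ell\times d$ matrix satisfies*
$$\big||Mx|-\sqrt\ell\,|x|\big|\le\tfrac12\sqrt\ell\max\{\rho,|x|\}\qquad\text{for all }x\in K.$$

**Proof** Liaw et al. (2017) show that, with probability at least $1-e^{-s}$, the left side is at most $C(w(S)+\sqrt s\sup_{x\in S}|x|)$ throughout a given set $S$. Take $S=K\cap\overline{B(0,\rho)}$ and $s=c\ell$, and rescale longer vectors to length $\rho$. ∎

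The next two lemmas concern the following configuration.

$(*)$ *We have $0<\eta\le\rho$. The Borel set $S$ has diameter at most $\rho$, and $R-|x-x_0|\in[\eta,2\eta]$ for all $x\in S$. The probability measures $P,Q$ satisfy $P(S)=1$ and $Q(B(x_0,R))=0$.*

**Lemma 10** *Assume $(*)$. Let $P'$ be another probability measure on $S$, let $0\le\alpha\le1/48$, and put $D=P-Q-2\alpha(P'-P)$. For $a\sim N(0,I_d)$, the quantity $\Delta(a)\doteq\sup_t|D\{x:\langle a,x\rangle>t\}|$ satisfies $\mathbb E\Delta(a)\ge c_0\eta/\rho$, for an absolute constant $c_0>0$.*

The proof is in Appendix B.

**Lemma 11** *Assume $(*)$, let $1\le\ell\le m$, and put $\beta=\min\{\ell,(\eta/\rho)\sqrt{\ell m}\}$. Let $M$ be a standard Gaussian $m\times d$ matrix. With probability at least $1-e^{-c\beta}$ there is a vote $V\subset\mathbb R^m$ with*
$$P(M^{-1}V)\ge e^{-\ell}/64,\qquad Q(M^{-1}V)\le2e^{-c\beta}P(M^{-1}V).$$

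**Proof** Put $\gamma=\eta/\rho$, $b=\sqrt{\ell/m}$ and $\alpha=\min\{1/48,c_0/8\}\cdot\min\{1,\gamma/b\}$. We build weights
$$\omega_0=1,\qquad\omega_j(x)=\omega_{j-1}(x)\big(1+b\,\mathbb 1\{\langle a_j,x\rangle\in I_j\}\big),$$
where $a_j$ is the $j$th row of $M$. Writing $P\omega$ for $\int\omega\,dP$, we track
$$\Lambda_j=\frac{P\omega_j^2}{(P\omega_j)^2}\ge1,\qquad\Gamma_j=\log\frac{P\omega_j}{Q\omega_j}-\alpha\log\Lambda_j.$$

*One step.* Let $P_1,Q_1,P_2$ be the normalisations of $\omega_{j-1}P$, $\omega_{j-1}Q$ and $\omega_{j-1}^2P$. Let $p,q,p'$ be the masses they give to $E=\{\langle a_j,\cdot\rangle\in I_j\}$, and put $D=P_1-Q_1-2\alpha(P_2-P_1)$. Using $\log x\le x-1$ and $1+(2b+b^2)p'\le e^{b^2}(1+bp')^2$, we get
$$\Gamma_j-\Gamma_{j-1}=\log\frac{1+bp}{1+bq}-\alpha\log\frac{1+(2b+b^2)p'}{(1+bp)^2}\ge\frac{b\,D(E)}{1+bp}-\alpha b^2 .$$

Let $\Delta_j\le2$ be the quantity of Lemma 10 for this $D$ and $a_j$. Put $X_j=(b\Delta_j/4-\alpha b^2)_+\in[0,1]$. If $X_j=0$, take $I_j=\emptyset$. Otherwise take the first half-line with rational endpoint, in a fixed enumeration, for which $D(E)\ge\Delta_j/2$. One exists because $D$ has total mass zero. In both cases $\Gamma_j-\Gamma_{j-1}\ge X_j\ge0$.

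*Many steps.* By Lemma 10,
$$\mathbb E[X_j\mid a_1,\dots,a_{j-1}]\ge b(c_0\gamma/4-\alpha b)\ge c_0b\gamma/8.$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, it follows that $\mathbb Ee^{-\Gamma_m}\le e^{-c_0b\gamma m/16}$. As $b\gamma m\ge\beta$, Markov's inequality gives $\Gamma_m\ge c\beta$ with probability at least $1-e^{-c\beta}$. Assume this event.

Stop at the first $j$ with $\Lambda_j\ge e^\ell$, or at $j=m$ if there is none. One step multiplies $\Lambda$ by at most $4$, so $\Lambda_j\le4e^\ell$. Moreover,
$$\log\frac{P\omega_j}{Q\omega_j}=\Gamma_j+\alpha\log\Lambda_j\ge\min\{\alpha\ell,\Gamma_m\}\ge c\beta.$$

*A level set.* Put $\omega=\omega_j/P\omega_j$ and $\Lambda=\Lambda_j$. Call $t>0$ good if $P(\omega>t)\ge1/(16\Lambda)$. The other values of $t$ contribute at most
$$\int_0^\infty\min\{1/(16\Lambda),\Lambda/t^2\}\,dt=\tfrac12$$
to $\int_0^\infty P(\omega>t)\,dt=1$. Since $\int_0^\infty Q(\omega>t)\,dt\le e^{-c\beta}$, some good $t$ satisfies $Q(\omega>t)\le2e^{-c\beta}P(\omega>t)$. The set $\{\omega>t\}$ is the preimage of a vote. ∎

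**Proof of Theorem 8** Let $\ell=\lfloor\min\{k/2,c_1\log n\}\rfloor$, where $c_1$ is a small constant fixed below. We may assume that $\theta\ell\ge C_2\log(4/\delta)$ for a large constant $C_2$. Otherwise the claimed error exceeds one, and (4) suffices. Let $M_1$ consist of the first $\ell$ rows of $M$, and put $T_0=\operatorname{supp}H\cap B(x_0,r_0)\subset T$.

*Choosing a cube.* Apply Lemma 9 to $M_1$ with $K=\operatorname{conv}(T-T)$ and $\rho=2C_1W/\sqrt\ell\ge\lambda$. Tile $\mathbb R^\ell$ by half-open cubes of side $W/\sqrt\ell$, each of diameter $W$. Points of $T_0$ more than $\rho$ apart have images more than $W$ apart, so they fall in different cubes.

By Sudakov's inequality, $T_0$ is a union of $e^{C\ell}$ sets of diameter at most $\rho$. Each has an image of diameter at most $3C_1W$, which meets at most $e^{C\ell}$ cubes by comparison of volumes. So $M_1T_0$ meets $N\le e^{C\ell}$ cubes. Summing over these cubes shows that one of them, $B$, satisfies
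$$H(S_*)\ge\frac\nu2\Big(G(M_1^{-1}B)+\frac1N\Big),\qquad S_*\doteq T_0\cap M_1^{-1}B.\tag{5}$$

*Choosing a shell.* Let $R=\lambda+\sup_{x\in S_*}|x-x_0|\le r_0+\lambda$. On $S_*$ we have $R-|x-x_0|\in[\lambda,\lambda+\rho]$. For $i\ge0$, let $S_i$ be the part of $S_*$ where this quantity lies in $[2^i\lambda,2^{i+1}\lambda)$. Some $i$ has $H(S_i)\ge2^{-i-1}H(S_*)$. For this $i$ we have $2^i\lambda\le2\rho$, and so $2^i\le CW/\lambda$.

*Choosing a vote.* Let $P$ be $H$ conditioned on $S_i$, and let $Q$ be $G$ conditioned on $M_1^{-1}B$. If the latter set is $G$-null, take $V=\mathbb R^{k-\ell}$. Otherwise $(*)$ holds with $\eta=2^i\lambda$ and diameter bound $2\rho$. In that case we obtain $V$ by applying Lemma 11, conditionally on $M_1$, to the remaining $k-\ell\ge k/2$ rows. Here $\beta\ge c\ell\min\{1,2^i\theta\}$. The total failure probability over $M$ is at most $2e^{-c\theta\ell}\le\delta/2$.

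By (5), the set $A=B\times V\in\mathcal A_k$ satisfies
$$H(M^{-1}A)\ge c\nu\frac\lambda We^{-C\ell},\qquad\frac{G(M^{-1}A)}{H(M^{-1}A)}\le\frac{8\cdot2^i}\nu\,e^{-c_2\ell\min\{1,2^i\theta\}}.\tag{6}$$
Fix $c_1$ so that the factor $e^{-C\ell}$ is at least $n^{-1/8}$.

We claim that $2^i\le C\exp(\frac12c_2\ell\min\{1,2^i\theta\})$. If $2^i\theta\le1$, this follows from $c_2\theta\ell\ge2$. If $2^i\theta>1$, it suffices to show $W/\lambda\le Ce^{c_2\ell/2}$. When $\ell=\lfloor k/2\rfloor$, this holds because $W/\lambda=\sqrt k/\theta\le\sqrt k\,\ell$. When $\ell=\lfloor c_1\log n\rfloor$, it holds by the assumption on $n$.

The ratio in (6) is therefore at most $C\nu^{-1}e^{-c_2\theta\ell/2}$. Finally, $k\le(W/\lambda)^2$ and the assumption on $n$ give
$$\frac{8\epsilon_n}{H(M^{-1}A)}\le\frac C{\nu\delta}\Big(\frac W\lambda\Big)^2n^{-3/8}\sqrt{\log n}\le\frac C{\nu\delta}\,n^{-1/4}.$$
Substituting these bounds into (4) completes the proof. ∎

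Two gaps remain, both for estimators that are not conservative. The floor in Theorem 6 carries a factor $1/k$, which is why Corollary 3 asks for $\varepsilon\le\lambda/W$. Also, when $\log n\ll k$ our exponents of $n$ are of order $\theta$ and $\sqrt\theta$. We do not know whether an estimator outside the BLS framework can do better in that range.

## Appendix A. Proof of Lemma 5

We work in one dimension and then take tensor products. Put $h_1=\varphi^2$, and define $\Psi(x)\in L^2(\mathbb R)$ by $\Psi(x)(t)=\sqrt2\,e^{t-x}\mathbb 1\{t\le x\}$. Then $\langle\Psi(x),\Psi(x')\rangle=e^{-|x-x'|}$. Every smooth compactly supported $f$ satisfies $f(x)=\langle(f+f')/\sqrt2,\Psi(x)\rangle$.

For $u\in\mathbb R$, let
$$f_u(x)=(1+x^2)\big(h_1(x+u)-h_1(x)-uh_1'(x)\big).$$
Then $\|f_u+f_u'\|_{L^2}\le Cu^2$. For $|u|\le1$ this follows from Taylor's theorem. For $|u|>1$, each of the three terms of $f_u$ is supported on an interval of length $2$ and is bounded, together with its derivative, by $Cu^2$.

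In $\mathbb R^2\oplus L^2(\mathbb R)$ define
$$\Phi_1(x)=\Big(h_1(x),\ \sqrt\gamma\,h_1'(x),\ \frac{\gamma\Psi(x)}{1+x^2}\Big),\qquad\zeta_1(u)=\Big(1,\ \frac u{\sqrt\gamma},\ \frac{f_u+f_u'}{\sqrt2\,\gamma}\Big).$$
Then $\langle\zeta_1(u),\Phi_1(x)\rangle=h_1(x+u)$, and
$$\|\zeta_1(u)\|^2\le1+u^2/\gamma+Cu^4/\gamma^2\le e^{Cu^2/\gamma}.$$
Since $h_1^2+\gamma h_1'^2\le(\varphi^2+2\gamma\varphi'^2)^2$, we also have
$$\int\|\Phi_1\|\le1+2\gamma\int\varphi'^2+\pi\gamma\le e^{C\gamma}.$$
The map $x\mapsto(1+x^2)\Phi_1(x)$ has norm at least $\gamma$ and is $\frac12$-Hölder with an absolute constant. Hence $\Phi_1/\|\Phi_1\|$ is $\frac12$-Hölder with constant $C/\gamma\le Cm$.

Set $\Phi(x)=\bigotimes_i\Phi_1(x_i)$ and $\zeta(u)=\bigotimes_i\zeta_1(u_i)$. Inner products and norms multiply, which gives (a) and (b). Changing one unit-norm factor at a time gives (c). ∎

## Appendix B. Proof of Lemma 10

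Replacing $\rho$ by $\min\{\rho,2R\}$ preserves $(*)$ and strengthens the claim. After scaling and translating, we may therefore assume that $\rho=1$, $R\ge1/2$ and $0\in S$. Write $x_0=|x_0|e$ with $e$ a unit vector, and set
$$q(x)\doteq\frac{R^2-|x-x_0|^2}R=q_0+q_1\langle e,x\rangle-\frac{|x|^2}R.$$
We have $q\in[\eta,4\eta]$ on $S$, and $q\le0$ almost everywhere for $Q$. In particular $0\le q_0\le4$. Also $0\le q_1=2|x_0|/R\le2$.

Let $g=\langle a,e\rangle$, and define
$$\psi_a(y)=\sqrt2\Big(q_0(1-y^2)+2q_1gy-\frac{y^2+1-2g^2}R\Big)e^{-(y^2+g^2)/2}.$$
Both $\sup|\psi_a|$ and $\int|\psi_a'|$ are bounded by an absolute constant, uniformly in $a$.

Fix $x$, and put $Y=\langle a,x\rangle$ and $s=\langle e,x\rangle$. Reweight the law of $a$ by the density $\sqrt2e^{-g^2/2}$. Under the new law, $(g,Y)$ is centred Gaussian with
$$\operatorname{Var}g=\tfrac12,\qquad\operatorname{Cov}(g,Y)=\tfrac s2,\qquad\operatorname{Var}Y=\sigma^2\doteq|x|^2-\tfrac{s^2}2 .$$
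A further factor $e^{-Y^2/2}$ has total mass $(1+\sigma^2)^{-1/2}$. After normalisation, it subtracts $\operatorname{Cov}(\cdot,Y)\operatorname{Cov}(Y,\cdot)/(1+\sigma^2)$ from the covariance. Hence the expectations of $e^{-Y^2/2}$ multiplied by
$$1-Y^2,\qquad2gY,\qquad Y^2,\qquad1-2g^2$$
are $(1+\sigma^2)^{-3/2}$ multiplied by $1$, $s$, $\sigma^2$ and $s^2/2$ respectively. Under the original law, this says that
$$f(x)\doteq\mathbb E\,\psi_a(\langle a,x\rangle)=q(x)(1+\sigma^2)^{-3/2}.$$

On $S$ we have $\sigma^2\le1$, so $f\in[\eta/3,4\eta]$. Also $f\le0$ almost everywhere for $Q$. Therefore
$$\int f\,dD\ge\eta/3-8\alpha\eta\ge\eta/6.$$
On the other hand, $\psi_a(y)=\int\psi_a'(t)\mathbb 1\{y>t\}\,dt$, so $\int\psi_a(\langle a,x\rangle)\,dD(x)\le C\Delta(a)$. Taking expectations gives $\mathbb E\Delta(a)\ge c_0\eta$. ∎

## Appendix C. Proof of Theorem 2(iii)

Fix $x_1\in T_0=\operatorname{supp}H\cap B(x_0,r_0)$, and let $K=\operatorname{conv}(T-T)+\operatorname{span}(x_1-x_0)$. We have $\operatorname{diam}T\le\sqrt{2\pi}\,w(T)\le3W$. So $K\cap\overline{B(0,\lambda)}$ lies in the sum of $\operatorname{conv}(T-T)$ and a segment of half-length $3W+\lambda$. Its width is therefore at most $6W$. For $\theta\ge C$, Lemma 9 applies with $\ell=k$ and $\rho=\lambda$. Its event has probability at least $7/8$, because $k\ge\theta^2$.

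Take $x\in T_0$ and $y\in\operatorname{supp}G$. Put $\tilde y=\mathfrak P_{x_0,r_0+\lambda}(y)$ and $t=|y-x_0|/(r_0+\lambda)\ge1$. Then
$$\frac{y-x}t=\frac1t(\tilde y-x)+\Big(1-\frac1t\Big)(\tilde y-x_1)+\Big(1-\frac1t\Big)(x_1-x_0)\in K,$$
and this vector has length at least $\lambda$. Hence $|My-Mx|\ge\lambda\sqrt k/2$.

It follows that every cube of side $\lambda/4$ meeting $MT_0$ has a $G$-null preimage. By Lemma 9, $MT_0$ has diameter at most $5W\sqrt k$, so it meets at most $(CW/\lambda)^k$ cubes of a tiling. One of these has a preimage of $H$-mass at least $\nu(CW/\lambda)^{-k}$. By (4) with $\delta=1/4$, with probability at least $3/4$ the error is at most $8\nu^{-1}(CW/\lambda)^k\epsilon_n$. This tends to zero as $n\to\infty$, uniformly over the class. ∎
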